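# A Short Proof of Universality for Equivariant Graph Neural Networks with Complete Local Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Local frames make a graph neural network SE(3)-equivariant by expressing tensors in coordinates that rotate with the input. The main theorem of Du et al. (2022) says that their network, ClofNet, is universal whenever its message-passing block can approximate permutation-equivariant polynomials. We prove this theorem with one variance estimate. Following Bernstein, we round the scalarized input at random and take the expected value of the target. This expectation is a permutation-equivariant polynomial, and it gives nearly the right output in every frame. The proof covers tensors of all orders and quotes no approximation theorem. A separate argument extends the result to regularized frames and to systems in which each node has just one non-degenerate frame.

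## 1. Introduction

A model of a many-body system should respect rigid motions and relabelings of the particles. It is called *universal* if it can approximate every continuous function with these symmetries. ClofNet (Du et al., 2022) attaches a frame to each edge, passes the coordinates of the input in that frame to a graph neural network, and converts the result back to a tensor. Theorem 5.2 of that paper asserts its universality.

The original argument goes through the framework of Dym and Maron (2021). It needs a spanning family of tensor-product polynomials, their translation into frame coordinates, and a treatment of equivariant linear maps. A shorter route can be assembled from the literature on frame averaging and set networks. It has three steps: invoke the Stone–Weierstrass theorem, symmetrize the resulting polynomial over all permutations, and carry the error through the frames (Section 6).

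In this paper we write down the required polynomial directly. It is the Bernstein polynomial of the target. It treats all coordinates alike, so it needs no symmetrization, and its error in any frame is bounded by a variance, so no density theorem is needed. The complete proof is Appendix A.1. The other appendices contain complements on which that proof does not depend.

## 2. Preliminaries

**Many-body systems.** Fix the number $N$ of particles. A *system* consists of positions $x_1,\dots,x_N\in\mathbb R^3$ and a fixed finite list of features on nodes or on ordered pairs of distinct nodes. Each feature is a tensor of some order. One scalar feature is the adjacency $A_{ij}\in\{0,1\}$. The neighborhoods $\mathcal N(i)=\{j:A_{ij}=1\}$ are nonempty, and $\deg(i)=\sum_jA_{ij}$.

Listing all Cartesian components makes a system a point $X\in\mathbb R^D$. It is *centered* if $\sum_i x_i=0$. We write $|\cdot|$ for the Euclidean norm.

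**Group actions and equivariance.** A $3\times3$ matrix $M$ acts on a tensor $T$ of order $r$ by $M\cdot T=M^{\otimes r}T$. It acts on $X$ by acting on every position and feature. Rotations therefore act on $\mathbb R^D$ by linear isometries. They transform upper and lower tensor indices alike, so we do not distinguish the two. A relabeling $\sigma\in S_N$ permutes the $D$ coordinates.

A *target* of order $r\ge0$ is a continuous map $f=(f_1,\dots,f_N)$, with $f_i:\mathbb R^D\to(\mathbb R^3)^{\otimes r}$, that is invariant under translation of the positions and satisfies

$$
f_i(R\cdot X)=R\cdot f_i(X),\qquad f_{\sigma(i)}(\sigma X)=f_i(X)
$$

for all $R\in SO(3)$ and $\sigma\in S_N$. The second identity is *permutation equivariance*. For maps indexed by pairs it reads $g_{\sigma(i)\sigma(j)}(\sigma X)=g_{ij}(X)$.

A function given only at finitely many values of some scalar features, such as $A_{ij}$, extends to $\mathbb R^D$ by Lagrange interpolation in those coordinates. This preserves continuity and the symmetries.

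## 3. Motivation from random rounding

Consider two particles joined by a spring with energy $|x_i-x_j|^2$. Let $y_i,y_j\in[-\rho,\rho]^3$ be their coordinates in some orthonormal frame. Replace each of these six numbers, independently, by the average of $n$ coin tosses with values $\pm\rho$, biased to have that number as their mean. The expected energy of the rounded pair is

$$
|y_i-y_j|^2+\frac{6\rho^2-|y_i|^2-|y_j|^2}{n}.
$$

This expression is a polynomial, it is symmetric in the two particles, and it is within $6\rho^2/n$ of the true energy in every frame.

The reasons have nothing to do with springs. The probabilities are polynomials, every particle is rounded by the same rule, and a rotation does not change the length of the rounding error. The proof consists of these three observations.

## 4. Methodology

We recall ClofNet in the form used for its universality theorem. The input is first centered and then passes through three blocks.

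**Scalarization block.** The edge $(i,j)$ carries the matrix $F_{ij}$ with columns

$$
a_{ij}=\frac{x_i-x_j}{|x_i-x_j|+\epsilon},\qquad
b_{ij}=\frac{x_i\times x_j}{|x_i\times x_j|+\epsilon},\qquad
c_{ij}=a_{ij}\times b_{ij}, \tag{1}
$$

where $0/0=0$. The frame is *non-degenerate* if $x_i\times x_j\neq0$. Du et al. use a small $\epsilon>0$ in practice. Their theory takes $\epsilon=0$ and assumes non-degeneracy, so that $F_{ij}\in SO(3)$.

The scalarization of the input is $F_{ij}^{T}\cdot X$. All nodes are scalarized, as Du et al. require in their proof and in the remark after their theorem.

**Graph message-passing block.** A permutation-equivariant network, followed by a linear layer, maps a scalarized system $Y$ to messages $\Phi_{ij}(Y)\in\mathbb R^{3^r}$. If the network has only node outputs $\Phi_i$, we put $\Phi_{ij}=\Phi_i$. The hypothesis of the theorem is that this block approximates permutation-equivariant polynomials:

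> **(H)** For every permutation-equivariant polynomial map $P=(P_1,\dots,P_N)$, every compact set $L$ of centered systems and every $\delta>0$, some $\Phi$ satisfies $|\Phi_{ij}(Y)-P_i(Y)|\le\delta$ for all $Y\in L$ and all edges $(i,j)$.

Du et al. name two examples, the minimal architecture of Dym and Maron (2021) and tensorized graph neural networks (see Keriven and Peyré, 2019). Appendix A.4 checks (H) for the first, which is the one used in their proof.

**Vectorization block.** Each message is paired with its frame, and the results are averaged:

$$
\mathrm{Clof}_i(X)=\frac1{\deg(i)}\sum_{j\in\mathcal N(i)}F_{ij}\cdot\Phi_{ij}\big(F_{ij}^{T}\cdot X\big). \tag{2}
$$

## 5. Theoretical properties of ClofNet

**Equivariance.** Centering removes translations. A rotation $R$ changes $F_{ij}$ to $RF_{ij}$, so it fixes $F_{ij}^T\cdot X$ and rotates (2). A relabeling permutes the frames and messages together with the nodes.

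**Expressiveness.** The following is the theorem of Du et al. Its proof is in Appendix A.1.

**Theorem 5.1.** *Assume (H). For every target $f$, every compact set $K$ of systems and every $\delta>0$, there is a ClofNet such that*

$$
|\mathrm{Clof}_i(X)-f_i(X)|\le\delta
$$

*for every $X\in K$ and every node $i$ whose frames $F_{ij}$, $j\in\mathcal N(i)$, lie in $SO(3)$. In particular, ClofNet with $\epsilon=0$ is universal on systems with non-degenerate frames.*

**Remark.**

(1) The proof does not use formula (1), and the same $\Phi$ works for any choice of rotations $F_{ij}$. Taking $F_{ij}=F_i$ covers the variant in the original proof, which has one orthonormal frame per node.

(2) Other output conventions only require a change of target. For predicted positions, approximate $f_i(X)-x_i$ and add $x_i$ back. For one output per graph, take all $f_i$ equal and average over the nodes. If the sum in (2) is divided by $N$, use the target $Nf_i/\max\{1,\deg(i)\}$.

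(3) The theorem contains the Weierstrass theorem. To see this, take polynomial blocks, let $f_i$ be a continuous function of one scalar feature of node $i$, and vary only that feature at one node. Any proof must therefore establish or quote a result at least that strong. Ours adds two observations to Bernstein's proof of it, one for permutations and one for rotations.

**Degenerate and regularized frames.** The assumptions on the frames can be weakened if the messages may depend on $j$. Let **(H′)** be (H) with permutation-equivariant polynomials $P_{ij}$ in place of $P_i$.

A network with node outputs that satisfies (H) also yields (H′) if it receives the indicator $t$ of node $j$ as an extra feature. Indeed, apply (H) to $\sum_{k\ne i}t_kP_{ik}(Y)$.

**Theorem 5.2.** *Assume (H′), and use the frames (1) with any fixed $\epsilon\ge0$. Let $K$ be a compact set of systems in each of which every node has at least one non-degenerate frame. Then every target is a uniform limit of ClofNets on $K$.*

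The proof is in Appendix A.2. Appendix A.3 shows that neither this last non-degeneracy condition nor the scalarization of nodes beyond the edge can simply be dropped.

## 6. Related Work

The universality proofs closest to ours fall into two groups. The first constructs a rich algebra of functions inside the network. Dym and Maron (2021) use tensor products, and Maehara and NT (2019) use homomorphism numbers. Du et al. (2022) adapt both constructions to frames.

The second group uses the identity $f(X)=F\cdot f(F^{-1}\cdot X)$ to transfer universality from a backbone network to its symmetrized version. See Theorem 4 of Puny et al. (2022), Theorem 3.3 of Kaba et al. (2023) and, for node frames, Theorem 5.1 of Du et al. (2023). Our use of rotation equivariance is this same idea. To conclude universality, those results need a backbone that approximates continuous functions. The standard way to obtain one from (H) is Stone–Weierstrass followed by an average over $S_N$ (Yarotsky, 2022; Segol and Lipman, 2020, Lemma 4). This combination is the shortest earlier route that we know.

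Our proof replaces the density theorem, the group average and the transfer by a single estimate. The coin-tossing construction is due to Bernstein (1912). Our contribution is to use it as the message function, where its built-in permutation symmetry is exactly what (H) asks for. We make no claim about network size; Siegel et al. (2026) give rates of that kind for frame-averaged ReLU networks.

Weights that vanish on degenerate frames come from Pozdnyakov and Ceriotti (2023) and Dym et al. (2024), who build them into the architecture. Appendix A.2 borrows this idea but places the weights inside the messages, so the aggregation (2) is unchanged.

## 7. Conclusion and Future Work

ClofNet is universal because its block can approximate the Bernstein polynomial of the target, and that polynomial is accurate in all frames at once. Like the original theorem, this concerns blocks that see the whole system. It would be useful to have an equally direct description of what can be approximated when each frame sees only a bounded neighborhood.

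## A. Appendix

### A.1. Universal approximation

**Proof of Theorem 5.1.** It suffices to obtain error $3\delta$. By translation invariance, we may take $K$ to be the set of all centered systems with $|X|\le\rho$, for some $\rho>0$.

On the closed ball $B$ of radius $\rho\sqrt D$ in $\mathbb R^D$, there is a constant $C$ such that

$$
|f_i(U)-f_i(V)|\le\delta+C|U-V|^2\qquad(U,V\in B,\ 1\le i\le N). \tag{3}
$$

Indeed, uniform continuity gives the bound $\delta$ when $|U-V|$ is below some $\eta>0$, and $C=2\max_{i}\max_B|f_i|/\eta^2$ covers the other pairs. Fix an integer $n>CD\rho^2/\delta$.

For $Y\in[-\rho,\rho]^D$, let $Z_Y\in B$ be a random point with independent coordinates. Its $k$-th coordinate is the average of $n$ independent variables equal to $\pm\rho$ with probabilities $(1\pm Y_k/\rho)/2$. This coordinate has mean $Y_k$ and variance at most $\rho^2/n$, so $\mathbb E|Z_Y-Y|^2\le D\rho^2/n$. Define

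$$
P_i(Y)=\mathbb E\,f_i(Z_Y).
$$

The point $Z_Y$ lies in a fixed finite grid, and the probability of each grid point is a polynomial in $Y$. Hence $P$ is a polynomial. A relabeling $\sigma$ only permutes coordinates, so $Z_{\sigma Y}$ has the same law as $\sigma Z_Y$. Hence $P$ is permutation-equivariant on the cube and, being a polynomial, everywhere. By (H), choose $\Phi$ within $\delta$ of $P$ on $K$.

Let $X\in K$ and $F\in SO(3)$, and put $Y=F^T\cdot X\in K$. Since $f$ is rotation-equivariant and $F$ acts isometrically, (3) gives

$$
|F\cdot P_i(Y)-f_i(X)|
=\big|\mathbb E\,f_i(F\cdot Z_Y)-f_i(F\cdot Y)\big|
\le\delta+C\,\mathbb E|Z_Y-Y|^2\le2\delta .
$$

Taking $F=F_{ij}$, we see that each term of the average (2) is within $3\delta$ of $f_i(X)$. So is the average. ∎

### A.2. Degenerate and regularized frames

**Proof of Theorem 5.2.** We may assume that the systems in $K$ are centered and satisfy $|X|\le\rho$. We construct continuous messages $g_{ij}$ for which (2) equals $f$ on $K$, and then approximate them.

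*The scalars determine the lengths of the frame vectors.* For $X\in\mathbb R^D$ and $i\ne j$, put $d=|x_i-x_j|$ and $s=|x_i\times x_j|$. Let $y_k$ be the positions in $Y=F_{ij}^T\cdot X$. If $s>0$, then

$$
F_{ij}=R\Delta,\qquad R\in SO(3),\qquad \Delta=\operatorname{diag}(\alpha,\beta,\alpha\beta),
$$

where $\alpha=d/(d+\epsilon)$ and $\beta=s/(s+\epsilon)$. The vectors $R^Tx_i$ and $R^Tx_j$ have second coordinate zero and differ by $(d,0,0)$. With $\psi(t)=t^2/(t+\epsilon)$, it follows that

$$
|y_i-y_j|=\psi(d),\qquad |y_i\times y_j|=\alpha^2\psi(s). \tag{4}
$$

The map $\psi$ is a homeomorphism of $(0,\infty)$. Thus for any $Y$ with $y_i\times y_j\ne0$, we can solve (4) continuously for $d$ and then for $s$. This expresses $\Delta$ as a continuous function $\Delta_{ij}(Y)$ on that open set, by the same rule for every pair $(i,j)$.

*Weights.* Put $u_{ij}(X)=|y_i\times y_j|$. If $s=0$, then $b_{ij}=c_{ij}=0$ and $u_{ij}=0$. Otherwise $0<u_{ij}\le s$ by (4). Hence $u_{ij}$ is continuous on $\mathbb R^D$, and it is rotation-invariant.

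By the hypothesis on $K$ and compactness, there is $\kappa>0$ such that $\max_jA_{ij}u_{ij}\ge2\kappa$ on $K$ for all $i$. Writing $t_+=\max\{t,0\}$, set

$$
w_{ij}=(u_{ij}-\kappa)_+,\qquad
h_i=\frac{\deg(i)\,f_i}{\max\{\kappa,\ \sum_kA_{ik}w_{ik}\}} .
$$

The map $h$ is continuous and equivariant under rotations and permutations. On $K$ the sum in the denominator is at least $\kappa$. Therefore the average of $w_{ij}h_i$ over $j\in\mathcal N(i)$ equals $f_i$ there.

*Exact messages.* Define

$$
g_{ij}(Y)=\big(|y_i\times y_j|-\kappa\big)_+\ \Delta_{ij}(Y)^{-1}\cdot h_i\big(\Delta_{ij}(Y)^{-1}\cdot Y\big),
$$

with $g_{ij}(Y)=0$ when $y_i\times y_j=0$. This map is permutation-equivariant. It is continuous because it vanishes on the open set $|y_i\times y_j|<\kappa$. If $s>0$, then

$$
F_{ij}\cdot g_{ij}(F_{ij}^T\cdot X)=w_{ij}(X)\,R\cdot h_i(R^T\cdot X)=w_{ij}(X)\,h_i(X).
$$

If $s=0$, the first and last expressions both vanish. Thus (2), with $g$ in place of $\Phi$, equals $f$ on $K$.

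*Approximation.* Inequality (3) also holds for the maps $g_{ij}$, with another constant. As in Appendix A.1, for large $n$ the map $\mathbb E\,g(Z_Y)$ is a permutation-equivariant polynomial within $2\delta$ of $g$ on $[-\rho,\rho]^D$. By (H′), some $\Phi$ is within $3\delta$ of $g$ on the centered systems of norm at most $\rho$.

Every $F_{ij}$ has operator norm at most $1$. So scalarization maps $K$ into this set of systems, and vectorization does not increase the error. The output is therefore within $3\delta$ of $f$ on $K$. ∎

### A.3. Why the hypotheses are needed

Take $N=4$, the complete graph and no other features. For centered positions put $v_p=\sum_k|x_k|^{2p}x_k$. These vectors rotate with the system and are unchanged by relabeling.

**A node with no non-degenerate frame.** Let

$$
x_1=0,\quad x_2=(1,0,0),\quad x_3=(0,2,0),\quad x_4=(-1,-2,0).
$$

The system is not collinear, but $b_{1j}=c_{1j}=0$ for every $j$. Every vector output (2) at node 1 therefore lies in the plane of the particles. However, $v_1=(-4,-2,0)$ and $v_2=(-24,-18,0)$, so the target $f_i=v_1\times v_2$ equals $(0,0,24)$. The error is at least $24$ for every $\Phi$.

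**Scalarizing only the endpoints.** Under $X\mapsto-X$, the frame $(a,b,c)$ of an edge becomes $(-a,b,-c)$. Both endpoints are orthogonal to $b$, so their six scalars are unchanged. Any scalar output computed from the endpoint scalars of all edges is thus an even function of $X$.

The target $f_i=\det(v_1,v_2,v_3)$ is odd. Take

$$
x_1=(1,0,0),\quad x_2=(0,2,0),\quad x_3=(0,0,3),\quad x_4=(-1,-2,-3).
$$

All frames are non-degenerate, and the numbers $t_k=|x_k|^2$ are distinct. Since $v_p=\sum_{k\le3}(t_k^p-t_4^p)x_k$, the Vandermonde formula gives $|f_i(X)|=6\prod_{k<l}|t_k-t_l|>0$. Hence no such output approximates $f$ on $\{X,-X\}$.

### A.4. A block that satisfies (H)

For completeness, we recall why the minimal architecture satisfies (H) when the input consists of positions. This is known (Segol and Lipman, 2020; Dym and Maron, 2021).

Each channel starts from $z_i=1$ and applies layers

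$$
z_i\mapsto\theta_1\,y_i\otimes z_i+\theta_2\sum_l y_l\otimes z_l .
$$

Using only $(\theta_1,\theta_2)=(1,0)$ and $(0,1)$, we obtain as an entry of some channel every product

$$
y_i^{\gamma_0}\prod_{q=1}^{m}\sum_l y_l^{\gamma_q}, \tag{5}
$$

where the $\gamma_q$ are multi-indices and $\gamma_1,\dots,\gamma_m\ne0$.

Grouping monomials into orbits shows that each component of a permutation-equivariant polynomial is a linear combination of sums

$$
y_i^{\gamma_0}\sum y_{l_1}^{\gamma_1}\cdots y_{l_m}^{\gamma_m},
$$

taken over distinct indices $l_1,\dots,l_m\ne i$, with coefficients independent of $i$. Such a sum differs from (5) by sums of the same kind with smaller $m$. By induction on $m$, the products (5) span all these polynomials. The final linear layer therefore realizes $P$ exactly.
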